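# Optimal Collaborative Exploration in Stochastic Multi-Player Bandits at Every Traffic Load

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly active devices share $K$ radio channels and must find $m$ channels that are $\epsilon$-close to the $m$ best, with confidence $1-\delta$. They cannot sense collisions, and their reports to the gateway cross the same unreliable channels. Dakdouk, Féraud, Varsier and Maillé (2020) solved this problem by voting. Their time bound is governed by the activity rate of a single device and grows exponentially with the load. We show that, once the rates are registered, the optimal number of time slots is
$$\Theta\!\left(\frac{K}{P\epsilon^2}\log\frac{2\min\{m,K-m\}}{\delta}+\frac1{\epsilon^2}\log\frac K\delta\right)$$
for every profile of rates, where $P$ is their sum. With $N$ devices, our algorithm delivers $O(N+\log^*K)$ messages. The lower bound holds even for a central controller with sensing. We also treat unknown rates, whose worst-case price for small $\epsilon$ is the inverse quality of the best channel.

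**Keywords:** multi-player bandits, collisions, PAC subset selection, communication cost

## 1. Introduction

### 1.1. Background and Motivation

An IoT network that wants to blacklist its poor channels must learn from its own traffic. Device $n$ has a packet to send with probability $p_n$ in each slot, and sees only whether that packet is acknowledged. Dakdouk et al. (2020) modeled this as a multi-player Explore-$m$ problem. In their algorithm CBAIMPB, each device solves the whole problem with failure probability $\beta$, and $S=\lfloor\log\delta/\log\beta\rfloor$ votes remove an arm. With the Direct subroutine, their main theorem bounds the number of slots by a quantity with leading term
$$B=\frac{K\log(K/\beta)}{p_S\,\rho^2\epsilon^2},\qquad \rho=\prod_{n<N}\Big(1-\frac{p_n}K\Big),\tag{1}$$
where $p_1\ge\dots\ge p_N$. Their bound on delivered messages is $N+SK-m$.

We improve this result in the same model and show that the new time bound is optimal.

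- The rate $p_S$ of one player is replaced by the total rate $p_1+\dots+p_S$. Our time bound is never larger than a constant times (1).
- The factor $\rho^{-2}$, which is exponential in the load $P/K$, disappears.
- The term $SK$ in the message bound becomes $O(S+\log^*K)$.

The main obstacle is collecting the data. A player may be active only a few times during the whole run, so the gateway cannot wait for every report. Our protocol tolerates missing reports. It uses at most two messages per player and phase, and the losses rescale all arms by almost exactly the same random factor.

### 1.2. Related Work

For one player and $m\le K/2$, Explore-$m$ takes $\Theta(K\epsilon^{-2}\log(m/\delta))$ samples (Kalyanakrishnan and Stone, 2010; Kalyanakrishnan et al., 2012). Agarwal et al. (2017) and Jin et al. (2019) showed that about $\log^*K$ elimination rounds suffice for optimal selection. Our elimination schedule adapts their idea. Jun et al. (2016) gave gap-dependent bounds for a central learner that pulls arms in batches, and Corollary 2 carries their racing approach over to our model. Tao et al. (2019) and Karpov et al. (2020) studied collaborative identification with reliable communication and no collisions.

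Bonnefoi et al. (2017) introduced randomly active players with collisions. The closest work to ours is Dakdouk et al. (2020), which builds on the voting scheme of Féraud et al. (2019). We reuse its observation that symmetric sampling preserves the ranking of the arms. Dakdouk et al. (2021) estimate all the means collaboratively, as the first stage of an explore-then-exploit policy. Richard et al. (2023) minimize regret with a central controller, sensing and equal rates. They note that excess players can be assigned to a dummy arm. Our model has no such arm, so we rotate this role among the real ones. Arroues-Paykin et al. (2026) study offline allocation with unequal rates. To our knowledge, the optimal identification time in this model was not known.

Section 2 states the problem, Section 3 describes the algorithm and Section 4 gives its guarantees. Section 5 compares them with voting, and Section 6 concludes. The proofs are in Appendix A.

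## 2. The Collaborative Exploration Problem

There are $N$ players and a set $\mathcal K$ of $K\ge2$ arms. We fix $1\le m<K$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. The model is that of Dakdouk et al. (2020).

**Assumption 1 (Activity).** In each slot, player $n$ is active with probability $p_n\in(0,1]$, independently of everything else. An active player must play an arm. Each player knows her own rate, and $N$ may exceed $K$.

**Assumption 2 (Collisions, no sensing).** The rewards $X_{k,t}\sim\mathcal B(\theta_k)$ are independent. A player on arm $k$ has outcome 1 if she is alone there and $X_{k,t}=1$, and outcome 0 otherwise. She observes only this outcome.

**Assumption 3 (Gateway).** An active player may put a message in her packet. It is *delivered* exactly when her outcome is 1. The gateway learns nothing from other packets. Its broadcasts reach all players, who can count the slots since a broadcast. The gateway decides when to stop and announces the answer.

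For the analysis we order $\theta_1\ge\dots\ge\theta_K$ and $p_1\ge\dots\ge p_N$.

**Definition 1 (Correctness).** Arm $k$ is *valid* if $\theta_k\ge\theta_m-\epsilon$. An algorithm is *$\delta$-correct* if, on every instance, it stops with an answer other than $m$ valid arms with probability at most $\delta$.

**Definition 2 (Sample complexity).** The *duration* $\tau$ is the number of slots until the algorithm stops. This is the quantity bounded by (1). By Wald's identity, the expected total number of pulls is $P\,\mathbb E[\tau]$.

We write $P(G)=\sum_{n\in G}p_n$, $P_S=p_1+\dots+p_S$, $P=P_N$, and
$$\bar m=\min\{m,K-m\},\qquad H=\frac K{\epsilon^2}\log\frac{2\bar m}\delta,\qquad L=\frac1{\epsilon^2}\log\frac K\delta .$$
Note that $L\le H\le KL$. All implicit constants are universal.

CBAIMPB starts with a *registration*, in which every player sends her rate to the gateway. Its analysis counts these $N$ messages but not the slots they take. We keep this convention except in Theorem 4, which uses no registration and counts every slot.

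## 3. Best Arms Identification by Polling

The gateway runs a few *polls*. In each, a team $G$ of players samples a set $A$ of $s\ge2$ arms, and the gateway obtains a count $C_k$ for each $k\in A$.

### 3.1. Communication Protocol

In every slot one arm of $A$ is *parked*, in cyclic order. The parked arm absorbs the excess traffic, and outcomes on it are ignored. A play of any other arm is a *hop*, and a hop with outcome 1 is a *hit*.

A poll has two windows.

- In window 1, until her first hit, a player attaches to each hop a *flag* naming the arm played. After that she sends no message and keeps a *tally* of her further hits on each arm.
- In window 2, a player with a nonzero tally attaches it to each hop until her first hit in that window.

The count $C_k$ is the number of delivered flags for $k$, plus the entries for $k$ in the delivered tallies. A player who hits often is likely to deliver her tally. A player who hits rarely is likely to have only the flag to deliver.

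### 3.2. Poll Subroutine

**Algorithm 1:** $\mathrm{Poll}(A,G,\gamma,\eta,P^-,P^+)$

1. Set $s=|A|$, $\ell=\log(2/\eta)$, $b=1/(s+2P^+)$ and $T=2\lceil 64\ell/(\gamma^2bP^-)\rceil$. Broadcast $A,G,b,T$.
2. Run window 1 for $T$ slots and window 2 for $360T$ slots. In every slot:
   - an active member of $G$ chooses each unparked arm of $A$ with probability $b$, and the parked arm otherwise, independently of the past;
   - every other active player plays the parked arm.
3. Return $(C_k)_{k\in A}$.

**Lemma 1.** *Let $\gamma\in(0,1]$, $\eta\in(0,1)$ and $0<P^-\le P(G)\le P^+$. Put $\Lambda=bP(G)T$ and $\bar\theta_A=\frac1s\sum_{k\in A}\theta_k$.*

*(a) The poll lasts $O\big((s+P^+)\ell/(P^-\gamma^2)\big)$ slots and delivers at most $2|G|$ messages. Each message is transmitted at most $8/\bar\theta_A$ times on average.*

*(b) Suppose $\max_{k\in A}\theta_k\ge\gamma$. There are an event $E$ with $\mathbb P(E^c)\le\eta$ and a random variable $Q$, lying in $[\Lambda/8,\Lambda]$ on $E$, such that*
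$$\mathbb P\big(E\cap\{|C_k-\theta_kQ|\ge\gamma Q\}\big)\le\eta\qquad\text{for all }k\in A.$$

The gateway does not know $Q$, but does not need it to rank the arms.

### 3.3. Selecting the Arms

The main algorithm takes bounds $P^-\le P^+$ and teams $G_0,G_1,\dots$ such that
$$2^{-r}P^-\le P(G_r)\le P^+\qquad(r\ge0).\tag2$$
Let $g_1=1$, $g_{r+1}=2^{g_r}$ and $d_r=K/(32^{r-1}g_r)$. Let $R$ be the first $r$ with $d_r\le\max\{\bar m,P^+\}$. Since $g_{1+\log^*K}\ge K$, we have $R\le1+\log^*K$.

**Algorithm 2:** PollSelect

1. Set $A_1=\mathcal K$.
2. For $r=1,\dots,R-1$:
   - run $\mathrm{Poll}(A_r,G_r,\gamma_r,\eta_r,2^{-r}P^-,P^+)$ with
   $$\gamma_r=\epsilon2^{-r-2},\qquad \eta_r=\frac{\delta2^{-r-1}}{1+\bar m+K/d_{r+1}};$$
   - let $A_{r+1}$ consist of the $\bar m+\lceil d_{r+1}\rceil$ arms with the highest counts if $m\le K/2$, and with the lowest counts otherwise.
3. Run $\mathrm{Poll}(A_R,G_0,\epsilon/4,\delta/(4|A_R|),P^-,P^+)$.
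4. If $m\le K/2$, output the $m$ arms of $A_R$ with the highest counts. Otherwise, output $\mathcal K$ without the $\bar m$ arms of $A_R$ with the lowest counts.

Ties are broken arbitrarily. The sets are well defined because $d_r$ decreases and $\bar m+\lceil K/64\rceil\le K$.

For $1\le S\le N$, **PollSelect$(S)$** is this algorithm run after registration, with $P^-=P^+=P_S$ and with $G_r$ the $\lceil S2^{-r}\rceil$ most active players. These teams satisfy (2).

### 3.4. Calibration without Registration

With unknown rates, every team consists of all the players, and $P^\pm$ come from two *races*. Sweeping through geometric transmission probabilities is classical (Bar-Yehuda et al., 1992). The idea of first locating one good arm appears in Huang et al. (2022).

Let $I=\lceil\log_2(2N)\rceil$ and $h=\lceil6\log(16KI/\delta)\rceil$. A race on a set $A$ uses the levels $b_i=2^{-i}/|A|$ for $1\le i\le I$.

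One slot tests a set $A'\subseteq A$, with $A'\ne\mathcal K$, at a level $i$. Each active player chooses each $k\in A'$ with probability $b_i$ and attaches a flag. Otherwise she plays a fixed arm outside $A'$. A delivered flag gives a point to the pair $(k,i)$.

A *cycle* tests every pair once. It takes at most $2I$ slots, since $\mathcal K$ can be split in two. The race ends after the first cycle in which some pair has $h$ points, and one such pair wins.

The gateway first races on $\mathcal K$ and obtains a winning arm $k^*$. It then races on $\{k^*\}$. If the level $b$ wins after $\nu$ cycles, it sets
$$P^+=48/b,\qquad P^-=h/(2\nu b),$$
and runs Algorithm 2 with $\delta/2$ in place of $\delta$.

## 4. Analysis of the Algorithm

**Theorem 1 (Communication cost).** *Including registration, PollSelect$(S)$ delivers at most $N+4S+2\log^*K$ messages. A message of a poll on $A$ is transmitted at most $8/\bar\theta_A$ times on average, whatever the load.*

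**Theorem 2 (Sample complexity).** *For every profile of rates and every $1\le S\le N$, PollSelect$(S)$ is $\delta$-correct. Its duration is deterministic and satisfies*
$$\tau=O\Big(\frac H{P_S}+L\Big).$$

For the lower bound we give the learner more power. A *$G$-controller* sees who is active and then assigns all the arms. It observes $X_{k,t}$ for every arm played by a member of $G$, even under collision. It can simulate any algorithm in which only the members of $G$ use their outcomes. When $G$ contains all the players, it can simulate every algorithm.

**Theorem 3 (Lower bound).** *Let $\epsilon\le1/4$, $\delta\le1/8$ and $\mathcal F=\{\frac12-\epsilon,\frac12+\epsilon\}^K$. For every profile, every $G$-controller that is $\delta$-correct on $\mathcal F$ satisfies*
$$\max_{\theta\in\mathcal F}\mathbb E_\theta[\tau]\ge c\Big(\frac H{P(G)}+L\Big),$$
*where $c>0$ is universal.*

Thus PollSelect$(S)$ is optimal, up to a constant, among algorithms that use the observations of a fixed set of $S$ players. Taking $S=N$ gives the following.

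**Corollary 1.** *For $\epsilon\le1/4$, $\delta\le1/8$ and every registered profile, the minimax expected duration is $\Theta(H/P+L)$. The minimax expected number of pulls is $\Theta(H+PL)$.*

CBAIMPB can also use gap-adaptive subroutines, and so can polling. Put $\Delta_k=\max\{\epsilon,\theta_k-\theta_{m+1}\}$ for $k\le m$, and $\Delta_k=\max\{\epsilon,\theta_m-\theta_k\}$ for $k>m$. Let $\psi_k=\Delta_k^{-2}\log\big(K\log(4/\Delta_k)/\delta\big)$.

**Corollary 2 (Gap-dependent bound).** *After registration, there is an algorithm that delivers at most $2S\lceil\log_2(2/\epsilon)\rceil$ messages and, with probability at least $1-\delta$, returns $m$ valid arms within $O\big(P_S^{-1}\sum_k\psi_k+\max_k\psi_k\big)$ slots.*

Registration waits for the least active player, which can take arbitrarily long. The last theorem removes it.

**Theorem 4 (Unknown rates).** *Suppose that the gateway knows $N$ but no rate.*

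*(a) The algorithm of Section 3.4 is $\delta$-correct for all profiles and delivers $O(N\log^*K+K\log(2N)\log(KN/\delta))$ messages. If $\theta_1>0$, then with probability at least $1-\delta$ it returns $m$ valid arms within*
$$O\Big(\frac1{\theta_1}\Big[\frac HP+L+\Big(1+\frac KP\Big)\log(2N)\log\frac{KN}\delta\Big]\Big)$$
*slots. For $\epsilon\le1/\log(KN)$, this is $O((H/P+L)/\theta_1)$.*

*(b) Let $\epsilon\le1/4$, $\delta\le1/24$, $u\in(0,1]$ and $N=\lceil H^2/(u^2\delta)\rceil$. There is a profile with the following property. For every algorithm that is $\delta$-correct for all profiles, some instance with $\theta_1\in[u/4,3u/4]$ has*
$$\mathbb P\big(\tau\ge c'(H/P+L)/u\big)>\delta,$$
*where $c'>0$ is universal.*

For small $\epsilon$, one channel of constant quality therefore suffices to reach the optimal time without knowing any rate. In general, the factor $1/\theta_1$ cannot be removed.

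## 5. Comparison with Voting

The comparison is analytical, and we report no simulations. Let $S=\lfloor\log\delta/\log\beta\rfloor\in[1,N]$. Then $\log(K/\delta)\le2S\log(K/\beta)$, so $L\le2Sp_S\rho^2B/K$. Using $H\le KL$, $Sp_S\le P_S\le P$ and $\rho^2\le e^{1-2P/K}$, we obtain
$$\frac H{P_S}+L\le2\Big(1+\frac PK\Big)\rho^2B\le2e^{\,1-P/K}B .$$
So Theorem 2 is never worse than (1) by more than a constant, and it is exponentially better under heavy load.

**Light load.** The identification experiments of Dakdouk et al. (2020) take $p_n=1/N$. There $B\ge NK\epsilon^{-2}\log K$ for every $\beta$. The optimal duration is $\Theta(H)$, which does not depend on $N$.

**Heavy load.** Let $p_n=p$ with $Np\ge K$. Then $B\ge e^{2Np/K-1}K\log K/(p\epsilon^2)$. The optimal duration is $\Theta(L)$, and $S=\lceil K/p\rceil$ already attains it.

**Saturation.** By Corollary 1, additional traffic gives a linear speedup until $P$ is of order $H/L$, and at most a constant gain afterwards. For $m=1$ and constant $\delta$, this threshold is of order $K/\log K$.

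These gains have costs. A tally has $O(K\log T)$ bits, whereas a vote has $K$. Packets on the parked arm are often lost during exploration. When $m>K/2$, later polls use the poorer arms, which can increase retransmissions. Our numerical constants are also large, and we have not optimized them.

## 6. Conclusions and Perspectives

We have determined, up to a constant, the minimax time of collaborative Explore-$m$ with collisions and no sensing. It depends on the rates only through their sum. A few messages per player over the lossy channels are enough to match a central controller.

We do not claim that the number of messages is optimal. A lower bound would have to account for information carried by silence and by deliberate collisions. It also remains to find the exact cost of unknown rates for each profile, and to treat channel qualities that vary across players or over time.

## Appendix A. Proofs

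We use two Chernoff bounds for a sum $Z$ of independent Bernoulli variables. If $\mathbb EZ\le\mu$, then $\mathbb P(Z\ge2\mu)\le e^{-\mu/3}$. If $\mathbb EZ\ge\mu$, then $\mathbb P(Z\le\mu/2)\le e^{-\mu/8}$.

### A.1. Proof of Lemma 1

For $n\in G$, let $v_n=bp_n$ and $\rho_n=\prod_{n'\in G\setminus\{n\}}(1-v_{n'})$. Put $V=\sum_{n\in G}v_n$ and $\sigma=\sum_{k\in A}\theta_k$. Then
$$V\le\tfrac12,\qquad\rho_n\ge\tfrac12,\qquad\Lambda=VT\ge128\ell/\gamma^2,\qquad T\ge256\ell .$$

Arm choices do not depend on the past, so the hits of different slots are independent. Player $n$ hits a given unparked arm $k$ with probability $v_n\rho_n\theta_k$. Simultaneous hits occur on distinct arms. Hence, in any slot and for $n\ne n'$,
$$\mathbb P(n\text{ hits})\le v_n\sigma,\qquad\mathbb P(n\text{ and }n'\text{ hit})\le v_nv_{n'}\sigma^2.\tag3$$

Fix a best arm of $A$, and call a slot *good* if that arm is not parked. At least one of any two consecutive slots is good. In a good slot the parked arm has mean at most $\sigma/2$, so
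$$\mathbb P(n\text{ hits})\ge v_n\sigma/4.\tag4$$

**Part (a).** The duration is $361T$, and each member of $G$ delivers at most one message per window. By (4), the expected number of slots until $n$ first hits in a window, or the window ends, is at most $8/(v_n\sigma)$. She hops with probability $(s-1)v_n$ in each slot. Wald's identity gives at most $8s/\sigma$ transmissions on average.

**Part (b).** Give player $n$ the weight $w_n=v_n\sigma T$. Since $\sigma\ge\gamma$, the total weight is $W=\Lambda\sigma\ge128\ell$. Call a player *lost* if she hits in window 1 but not in window 2. Let $E$ be the event that the lost players have total weight at most $W/2$. Call $n$ *slow* if $w_n\le1/8$, and *fast* otherwise.

*Step 1: slow players.* A reward matters only when a single player is on its arm. The joint law of the hits is therefore unchanged if each hop on an arm $k$ draws its own $\mathcal B(\theta_k)$ coin in place of $X_{k,t}$.

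The events "$n$ makes a hop with coin 1 in window 1" are then independent across players, with probabilities at most $w_n$. Except with probability $e^{-W/3}\le e^{-\ell}$, at most $2W$ players hit in window 1. In that case the slow lost players weigh at most $W/4$.

*Step 2: fast players.* For a slot $t$ of window 2, let $U_t$ be the set of fast players with no earlier hit in that window. Let $w(U_t)$ be their total weight, and $J_t$ the number of them who hit at $t$. There are at most $8W$ fast players, so $\sum_tJ_t\le8W$.

Put $\lambda=\ell/W\le1/128$ and $\mu_t=w(U_t)/T$. Then $\lambda\mu_t\le\ell/T\le1/256$. In a good slot, conditionally on the past, (3) and (4) give $\mathbb EJ_t\ge\mu_t/4$ and $\mathbb EJ_t^2\le\mu_t+\mu_t^2$. Therefore
$$\mathbb E[e^{-\lambda J_t}\mid\text{past}]\le1-\frac{\lambda\mu_t}4+\frac{\lambda\mu_t(\lambda+\lambda\mu_t)}2\le e^{-\lambda\mu_t/5}.$$
If $w(U_t)>W/4$, this is at most $e^{-\ell/(20T)}$.

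Let $M_t$ count the good slots $t'\le t$ of window 2 with $w(U_{t'})>W/4$. It follows that
$$\exp\Big(-\lambda\sum_{t'\le t}J_{t'}+\frac{\ell M_t}{20T}\Big)$$
is a supermartingale starting at 1.

Suppose the fast players with no hit in window 2 weigh more than $W/4$. Then $M_{360T}\ge180T$, and the supermartingale ends at a value of at least $e^{-8\ell+9\ell}=e^\ell$. By Markov's inequality, this has probability at most $e^{-\ell}$. With Step 1, we get $\mathbb P(E^c)\le2e^{-\ell}=\eta$.

*Step 3: a common scale.* Condition on all the hits of window 2, which does not change the law of window 1. For a slot $t$ of window 1, set $I_{n,t}=1$ if $n$ hits in window 2 or has no hit before $t$. Set $I_{n,t}=0$ otherwise. These indicators are predictable and nonincreasing in $t$. The protocol gives exactly
$$C_k=\sum_{t\le T}\sum_{n\in G}I_{n,t}\,\mathbf 1\{n\text{ hits }k\text{ at }t\}.$$

Let $q_t=\sum_nI_{n,t}v_n\rho_n\le V$, and put $q_t=0$ for $t>T$. When $k$ is unparked at $t$, the increment of $C_k$ lies in $\{0,1\}$ and has conditional mean $\theta_kq_t$. Define
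$$Q_k=\sum_{t\le T:\ k\text{ unparked}}q_t,\qquad Q=\min_{k\in A}Q_k .$$

The $j$-th arm in the parking order misses the amount $a_j=\sum_{i\ge0}q_{j+is}$. Since $q_t$ is nonincreasing, $a_1\ge\dots\ge a_s\ge a_1-q_1$. Thus
$$0\le Q_k-Q\le\tfrac12 .\tag5$$

A player who is not lost has $I_{n,t}=1$ for all $t$. On $E$ we therefore have $q_t\ge V/4$ for all $t\le T$. Each arm is unparked in at least $T/2$ slots, so $\Lambda/8\le Q\le\Lambda$ on $E$.

*Step 4: concentration.* For $|\xi|\le1$ we have $e^\xi-1\le\xi+\xi^2$. Conditioning slot by slot gives
$$\mathbb E\exp\big(\xi(C_k-\theta_kQ_k)-\xi^2Q_k\big)\le1 .$$

On $E$ we have $\gamma Q_k\ge16\ell\ge2$. If also $|C_k-\theta_kQ|\ge\gamma Q$, then (5) gives
$$|C_k-\theta_kQ_k|\ge\gamma Q_k-1\ge\gamma Q_k/2 .$$
For one of $\xi=\pm\gamma/4$, the exponent above is then at least $\gamma^2Q_k/16\ge\ell$. Markov's inequality bounds the probability by $2e^{-\ell}=\eta$. ∎

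### A.2. Proof of Theorem 1

By Lemma 1(a), the polls deliver at most
$$2S+2\sum_{r=1}^{R-1}\lceil S2^{-r}\rceil\le4S+2\log^*K$$
messages. Registration adds $N$. The bound on transmissions is also in Lemma 1(a). ∎

### A.3. Proof of Theorem 2

We show that, under (2), Algorithm 2 is $\delta$-correct and has deterministic duration
$$O\big(H/P^-+LP^+/P^-\big).\tag6$$
The theorem is the case $P^-=P^+=P_S$.

**Duration.** The sizes $|A_r|$ are deterministic, and so are the lengths of the polls. For $r<R$ we have $d_r>\max\{\bar m,P^+\}\ge1$, so $|A_r|+P^+\le4d_r$. Also $K/d_{r+1}=32^r2^{g_r}$, so
$$\log(2/\eta_r)=O\big(rg_r\log(2\bar m/\delta)\big).$$
By Lemma 1(a), poll $r$ lasts
$$O\Big(\frac{2^rd_r}{P^-}\cdot\frac{4^r}{\epsilon^2}\cdot rg_r\log\frac{2\bar m}\delta\Big)=O\Big(r4^{-r}\frac H{P^-}\Big)$$
slots. These terms sum to $O(H/P^-)$.

In the last poll, $|A_R|\le3\max\{\bar m,P^+\}$. If $P^+\ge\bar m$, it lasts $O(LP^+/P^-)$ slots. Otherwise it lasts $O\big(\bar m\log(2\bar m/\delta)/(P^-\epsilon^2)\big)=O(H/P^-)$ slots. This proves (6).

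**Correctness.** If $\theta_m\le\epsilon$, every arm is valid, so assume $\theta_m>\epsilon$. In a poll, call $k$ *accurate* if $|C_k-\theta_kQ|<\gamma Q$.

For $r<R$, we will designate at most $\bar m$ arms of $A_r$ before poll $r$. This poll *succeeds* if $E$ holds, the designated arms are accurate, and fewer than $d_{r+1}$ arms are inaccurate. Whenever Lemma 1(b) applies, a union bound and Markov's inequality bound the conditional failure probability by
$$\eta_r(1+\bar m+K/d_{r+1})=\delta2^{-r-1}.$$

The last poll *succeeds* if $E$ holds and all its arms are accurate. Whenever Lemma 1(b) applies, it fails with probability at most $\delta/2$.

It remains to check that the lemma applies as long as the earlier polls succeed, and that success of all polls gives a correct answer.

*Case $m\le K/2$.* Designate $m$ best arms of $A_r$, and let $\phi_r$ be their smallest mean. Suppose poll $r$ succeeds. If all designated arms are kept, then $\phi_{r+1}=\phi_r$.

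Otherwise every kept arm has $C_k/Q>\phi_r-\gamma_r$. At least $m$ kept arms are accurate, so $\phi_{r+1}\ge\phi_r-2\gamma_r$.

Since $\sum_r2\gamma_r\le\epsilon/2$, we have $\phi_r\ge\theta_m-\epsilon/2>\epsilon/2$ throughout, and Lemma 1(b) applies. The same argument for the last poll shows that every output arm has mean at least $\phi_R-\epsilon/2\ge\theta_m-\epsilon$.

*Case $m>K/2$.* At most $\bar m$ arms have mean below $\theta_m$. Since $|A_r|>\bar m$, Lemma 1(b) always applies. Designate the invalid arms of $A_r$.

Suppose a successful poll $r<R$ drops an invalid arm. Then every kept arm has $C_k/Q<\theta_m-\epsilon+\gamma_r$. At least $\bar m+1$ kept arms are accurate, and they all have mean below $\theta_m$. This is impossible, so $A_R$ contains every invalid arm.

Finally, suppose the last poll succeeds and an invalid arm is not among the $\bar m$ removed arms. Together with those arms, it gives $\bar m+1$ arms of mean below $\theta_m$, which is again impossible. ∎

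### A.4. Proof of Theorem 3

Comparing instances whose sets of good arms differ in one arm goes back to Kalyanakrishnan et al. (2012). We combine this idea with two constraints on the observations.

Let $T=\max_{\theta\in\mathcal F}\mathbb E_\theta\tau$, which we may assume finite. Let $n_k$ be the number of slots up to $\tau$ in which the controller observes arm $k$. An arm yields at most one reward per slot, and each observation needs an active member of $G$. By Wald's identity, on every instance in $\mathcal F$,
$$\mathbb En_k\le T,\qquad\sum_k\mathbb En_k\le P(G)T.\tag7$$

For $A\subseteq\mathcal K$, let $\mathbb P_A$ correspond to means $\frac12+\epsilon$ on $A$ and $\frac12-\epsilon$ elsewhere. If $|A|=m$, then $A$ is the only correct answer.

Lemma 1 of Kaufmann et al. (2016) states the following. For two bandit instances with mutually absolutely continuous arms, an almost surely finite stopping time, and an event $F$ determined at that time,
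$$\sum_k\mathbb E_\theta[n_k]\,\mathrm{kl}(\theta_k,\theta'_k)\ge\mathrm{kl}\big(\mathbb P_\theta(F),\mathbb P_{\theta'}(F)\big).$$
Here $\mathrm{kl}$ is the binary relative entropy. The lemma applies to the controller because the activations do not depend on $\theta$ and act as internal randomness. If $A$ and $A'$ differ only in arm $k$, it gives
$$\kappa\,\mathbb E_An_k\ge\mathrm{kl}\big(\mathbb P_A(F),\mathbb P_{A'}(F)\big),\qquad\kappa=2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2.\tag8$$

Draw $A$ uniformly among the $m$-sets. We consider two experiments. In the first, $k$ is uniform in $A$ and we put $j=m$. In the second, $k$ is uniform outside $A$ and we put $j=K-m$. In both, let $A'=A\triangle\{k\}$.

Given $A$, the arm $k$ is uniform on $j$ values. Given $A'$, it is uniform on $K-j+1\ge2$ values, and these give distinct sets $A$. Let $x$ and $y$ be the averages of $\mathbb P_A(\text{output}=A)$ and $\mathbb P_{A'}(\text{output}=A)$. Then
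$$x\ge1-\delta\ge\tfrac78,\qquad y\le\frac1{K-j+1}\le\tfrac12 .$$

Average (8) in both directions, using (7) and the joint convexity of $\mathrm{kl}$. The binary entropy of $x$ is below $\frac58\log2$, so
$$\kappa T\min\Big\{1,\frac{P(G)}j\Big\}\ge\mathrm{kl}(x,y)\ge\tfrac78\log(K-j+1)-\tfrac58\log2\ge\tfrac14\log(K-j+1),$$
$$\kappa T\min\Big\{1,\frac{P(G)}{K-j+1}\Big\}\ge\mathrm{kl}(y,x)\ge\tfrac12\log\tfrac1\delta-\log2\ge\tfrac16\log\tfrac1\delta .$$

Use the first inequality with $j=K-\bar m$ and with $j=\bar m$, and the second with $j=\bar m$. Since $K-\bar m\ge K/2$, we obtain
$$\kappa T\ge\max\Big\{\frac{K\log(\bar m+1)}{8P(G)},\ \frac{\log K}8,\ \frac{K\log(1/\delta)}{12P(G)},\ \frac{\log(1/\delta)}6\Big\}.$$
The maximum is at least the average of the four terms, which proves the theorem. ∎

### A.5. Proof of Corollary 2

Maintain a set $A$ of undecided arms and the number $j$ of arms still to be accepted. Initially $A=\mathcal K$ and $j=m$.

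In phase $r$, poll $A$ with the $S$ most active players, $P^\pm=P_S$, $\gamma=2^{-r}$ and $\eta=\delta/(4Kr^2)$. The gateway knows $\Lambda$. Say that $k$ *beats* $k'$ if $C_k-C_{k'}>2\gamma\Lambda$.

If $\gamma\le\epsilon/2$, accept the $j$ arms with the highest counts and stop. Otherwise accept each arm that beats at least $|A|-j$ arms, and reject each arm beaten by at least $j$ arms. Update $A$ and $j$, and continue if $0<j<|A|$. If not, stop and complete the answer from $A$ as needed. There are at most $\lceil\log_2(2/\epsilon)\rceil$ phases, which gives the message bound.

Except with probability $(K+1)\eta$, three statements hold in a phase for all $k,k'\in A$:

1. If $k$ beats $k'$, then $\theta_k>\theta_{k'}$.
2. If $\theta_k-\theta_{k'}\ge18\gamma$, then $k$ beats $k'$.
3. If $C_k\ge C_{k'}$, then $\theta_k\ge\theta_{k'}-2\gamma$.

When $\max_{k\in A}\theta_k\ge\gamma$, they follow from Lemma 1(b). Otherwise statements 2 and 3 are trivial. In that case each $C_k$ is at most a sum of independent Bernoulli variables with total mean at most $\gamma\Lambda$. It exceeds $2\gamma\Lambda$ with probability at most $e^{-\gamma\Lambda/3}\le\eta$, which gives statement 1. The failure probabilities sum to less than $\delta$.

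By statement 1, until the phase with $\gamma\le\epsilon/2$ only arms of $\{1,\dots,m\}$ are accepted, and none of them is rejected. By statement 3, the arms accepted in that phase are valid.

By statement 2 and the stopping rule, arm $k$ is polled in phase $r$ only if $2^r\le36/\Delta_k$. Phase $r$ lasts $O\big((|A|/P_S+1)4^r\log(Kr/\delta)\big)$ slots. Summing over $r$ gives the bound. ∎

### A.6. Proof of Theorem 4

**Part (a).** For $b\le1/2$, let $q(b)=\sum_nbp_n\prod_{n'\ne n}(1-bp_{n'})$. Each product is at least $1-bP$ and at most $\min\{1,e^{1/2-bP}\}$. Since $x^2e^{1/2-x}\le1$ for $x\ge0$,
$$q(b)\le\min\Big\{bP,\frac1{bP}\Big\},\qquad\text{and}\qquad q(b)\ge\frac{bP}2\ \text{ if }bP\le\tfrac12.\tag9$$

Consider a race on $s$ arms. Since $b_IP\le1/2$, either $b_1P\le1/2$ or some level has $b_iP\in(1/4,1/2]$. Hence $\max_iq(b_i)\ge\min\{1,P/s\}/8$.

The pair $(k,i)$ scores with probability $z=\theta_kq(b_i)$, independently in each cycle. Pairs with $z=0$ never win. For any other pair, the Chernoff bounds show that the number of cycles needed to reach $h$ points lies in $[h/(2z),3h/z]$, except with probability $2e^{-h/6}$.

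With probability at least $1-\delta/2$, this holds for all pairs in both races. Assume so. Let $z_{\max}$ be the largest scoring probability of a race, $z_{\rm win}$ that of its winner, and $\nu$ its number of cycles. Then
$$z_{\rm win}\ge\frac h{2\nu}\ge\frac{z_{\max}}6 .\tag{10}$$

For the first race, (10) gives $\theta_{k^*}\ge\theta_1/6$. Both races therefore last $O\big(Ih(1+K/P)/\theta_1\big)$ slots.

For the second race, (10) gives $q(b)\ge\min\{1,P\}/48$. By (9) and $b\le1/2$,
$$\max\{2,P/48\}\le1/b\le48\max\{1,P\}.$$
Thus $P\le P^+\le48^2\max\{1,P\}$. Also, by (9) and (10),
$$P\ge\frac{z_{\rm win}}b\ge P^-\ge\frac{\theta_{k^*}\min\{1,P\}}{48b}\ge\frac{\theta_1P}{6\cdot48^2}.$$

So (2) holds, and Algorithm 2 errs with probability at most $\delta/2$. By (6) and $L\le H$, it lasts $O((H/P+L)/\theta_1)$ slots.

The races deliver at most $(K+1)Ih$ messages, and the polls at most $2N(1+\log^*K)$. The last claim of (a) follows from
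$$\log(2N)\log(KN/\delta)=O\big(\log^2(KN)\log(2/\delta)\big).$$

**Part (b).** We show that the gateway cannot tell weak channels from sparse traffic. Take $P=\delta u/H\le1$ and $p_n=p=P/N$. Put $T_0=\lfloor c_1H/(uP)\rfloor$, where $c_1=\min\{1/2,c/3\}$ and $c$ is the constant of Theorem 3.

Suppose that, for every $\theta\in\mathcal F$, the algorithm stops by $T_0$ on the instance $u\theta$ with probability at least $1-\delta$. Consider three systems:

1. The rates are $p$ and the means are $u\theta$.
2. Each player independently has rate $p$ with probability $u$. Otherwise she is *dormant*, with rate $\delta/(2N(T_0+1))$. The means are $\theta$.
3. The rates are $up$ and the means are $\theta$, but every player runs the algorithm as if her rate were $p$.

We couple them as follows. Use the same internal randomness and the same rewards of means $\theta$. Draw activations at rate $p$, and give the $i$-th activation of each player an independent $\mathcal B(u)$ mark.

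- In system 1, multiply the rewards of a slot by the mark of its lowest-indexed active player when she is the only one active. In all other slots, use fresh rewards of means $u\theta$.
- In system 2, a player is dormant when her first mark is 0. Dormant players draw their activations separately.
- In system 3, delete the activations with mark 0.

Let $F$ be the event that, up to $T_0$, no slot has two rate-$p$ activations, no player has two, and no dormant player is active in system 2. Then
$$\mathbb P(F^c)\le\frac{T_0P^2}2+\frac{(T_0P)^2}{2N}+\frac\delta2\le\delta .$$

On $F$, a player who acts has seen nothing but the broadcasts, and takes her rate to be $p$. Activations with mark 0 deliver nothing in system 1 and do not occur in the other two. By induction on time, activations with mark 1 produce the same action and outcome in all three systems. Hence the gateway has the same view in all three up to $T_0$.

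System 1 stops by $T_0$ except with probability $\delta$. Given its dormant set, system 2 is a legitimate instance, so it gives a wrong answer for $\theta$ with probability at most $\delta$. It follows that system 3, forced to stop at $T_0$, is $3\delta$-correct on $\mathcal F$.

System 3 has total rate $uP$, and $3\delta\le1/8$. Theorem 3 gives
$$T_0\ge\frac{cK}{uP\epsilon^2}\log\frac{2\bar m}{3\delta}\ge\frac{cH}{2uP},$$
which contradicts the choice of $c_1$.

Therefore, on some instance $u\theta$ with $\theta\in\mathcal F$, we have $\tau>c_1H/(uP)$ with probability greater than $\delta$. The best mean of this instance lies in $[u/4,3u/4]$. Since $P\le1$ and $L\le H$, the claim holds with $c'=c_1/2$. ∎
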